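# Ask for the Lowest: Sharp Asymptotic Limits of Selection Queries under Gumbel-Max Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martín-Urcelay, Lee, Bloch and Rozell learn linear classifiers from ranking and selection queries. They bound the stopping time from below by allowing $\ln N$ nats for a query with $N$ answers. We determine how far selection queries can be improved when the annotator answers every question from scores with the same Gumbel-Max noise.

Suppose first that the noiseless scores are Gaussian with covariance at most $s^2\mathbf I$. We show that no question with $N$ answers yields more than $(1+o(1))(\sqrt{1+2s^2\ln N}-1)^2/(2s^2)$ nats as $N\to\infty$, uniformly in $s$. For i.i.d. scores of variance $s^2$, asking for the lowest of $N$ items attains this value. Asking for the highest yields at most $s^2/2$.

We also strengthen the stopping time bound for all adaptive learners and all questions, and match it with a simple algorithm. Take a uniform prior on $[-M,M]^d$, slope-to-noise ratio $\beta$, a pool of $d^2$ Gaussian items, and queries with at most $k$ items and $2k$ answers. The optimal number of queries to reach posterior uncertainty $\epsilon$ with high probability is
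$$(1+o(1))\,d\left[\frac{\ln(M^2/\epsilon)}{2\ln k}+\frac1{\beta^2\epsilon\ln^2k}\right],$$
where $d\to\infty$ first and then $k,\,M^2/\epsilon\to\infty$, uniformly in $\beta$. Finally, consider the same pools with the published response times, as $d\to\infty$ and then $\epsilon\to0$. Asking for the lowest of eight items takes at least 36% less time than any strategy built from labels, highest-item selections and rankings.

## I. Introduction

A person who sees several items at once can tell a learning algorithm more than one label. Martín-Urcelay et al. [1] develop this idea for linear classifiers. Their annotator assigns each item a noisy affine score, and then ranks the items or selects and labels the highest or the lowest. A selection among $k$ items has $2k$ possible answers, so their lower bound on the stopping time [1, Thm. III.5] scales as $1/\ln(2k)$.

Counting answers ignores the noise, and the noise in [1] depends on the question. It is Gumbel-Max for rankings and for the highest item, and Gumbel-Min for the lowest item. This convention gives logit likelihoods and makes the two selection questions symmetric. However, the diagnostics in [1, App. A] favor Gumbel-Max on both datasets examined. We therefore keep that law for every question and ask: *which question about $k$ items with $2k$ answers teaches the most, and how quickly can a classifier be learned from it?*

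Our contributions, all for a Gumbel-Max annotator, are as follows.

- **A sharp ceiling on information per query.** For Gaussian beliefs and large $N$, we find the first-order information limit of an arbitrary $N$-answer question at every noise level. Selecting the lowest item attains it when the scores are i.i.d.
- **Matching bounds on sample complexity.** We add a noise term to the lower bound of [1], valid on every finite pool. On Gaussian pools in high dimension, for large sets and small relative uncertainty, lowest-item queries attain the new bound with high probability, including its leading constant. In this regime no other query type with the same numbers of items and answers is better to first order.
- **Time savings at a practical set size.** On those pools, at high precision and with the response times fitted in [1], selecting the lowest of eight items is faster than ranking sets of any size.

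Several earlier works concern the local, or Fisher information, side of this question. De Palma et al. [2] observed that worst choices can give better estimates than best choices. Vojnović and Yun [3] showed how the benefit of larger choice sets depends on the noise law. Barnes, Han and Özgür [4] bounded the Fisher information of an $N$-valued message by $O(\ln^2N)$ when the score function is sub-exponential. The order $\ln^2k$ for vanishing signals can be extracted from [3], [4], and we do not claim it as new. Our results give the leading constant, cover signals of every strength, and show that the noise cost adds to the counting cost of [1].

Reporting the index of an extreme sample was used by Hadar and Shayevitz [5] to estimate Gaussian correlations, and was shown to be optimal there in [6]. Winner and ranking feedback in the Plackett–Luce model are studied in [7], [8].

Section II presents the model and the algorithm. Section III proves the bounds on sample complexity, information gain and time. Auxiliary lemmas are in the Appendix. Logarithms are natural.

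## II. Proposed Method

### A. Human Response Model

We use the score model of [1, Assumption II.1] with one noise law. Scores are measured in units of the noise scale, so $\beta>0$ is the ratio $a/\sigma$ of [1].

**Assumption II.1.** Shown items $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, the annotator perceives the scores
$$Z_i=u_i-\ln E_i,\qquad u_i=\beta\,\mathbf x_i^T\boldsymbol\theta .$$
The $E_i$ are standard exponential variables, independent across items and queries. Thus $-\ln E_i$ is standard Gumbel-Max.

An *$(n,N)$-query* shows at most $n$ distinct items from a finite pool $\mathcal X$. Its answer $o$ is any function of their perceived scores, possibly randomized, with at most $N$ values. A label compares a perceived score with a known threshold. The questions $q_{\rm high}$ and $q_{\rm low}$ return the highest or lowest of $k$ items together with its label, and are $(k,2k)$-queries. The question $q_{\rm rank}$ returns the full order and all labels.

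The highest item and the order follow the logit and Plackett–Luce laws, as in [1]. The lowest item is now the last item of that ranking.

The probability $\mathbb P[o\mid\mathbf u]$ is continuously differentiable in $\mathbf u$. It is positive everywhere once impossible answers are discarded. The log-density of $Z_i$ has derivative $1-E_i$ with respect to $u_i$. Hence the surprisal $f=-\ln\mathbb P[o\mid\mathbf u]$ satisfies
$$\nabla_{\mathbf u}f=\boldsymbol\xi,\qquad \xi_i:=\mathbb E[E_i-1\mid o,\mathbf u],\qquad \nabla_{\boldsymbol\theta}f=\beta\sum_i\xi_i\mathbf x_i. \tag{1}$$

### B. Question Selection

Equation (1) explains why the two selection questions differ. Suppose that all $u_i$ are equal. The highest item has the smallest $E_i$, so its $\xi_i$ is $-1+1/k$. The lowest item has the largest $E_i$, so its $\xi_i$ is $H_k-1$, where $H_k=\sum_{j\le k}1/j\sim\ln k$.

For signals of arbitrary strength, the relevant quantity is
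$$\Psi(s,\ell):=\frac{\left(\sqrt{1+2s^2\ell}-1\right)^2}{2s^2}=\frac{2s^2\ell^2}{\left(1+\sqrt{1+2s^2\ell}\right)^2},\qquad s,\ell>0. \tag{2}$$
It is the unique root $x\in[0,\ell]$ of $x=\frac{s^2}2(\ell-x)^2$. It increases in both arguments, and
$$\Psi(cs,c'\ell)\le(cc')^2\,\Psi(s,\ell)\qquad\text{for }c,c'\ge1. \tag{3}$$

### C. Algorithm

Let $V_1,\dots,V_k$ be independent standard normal variables, and define
$$A=\operatorname*{argmin}_i\,(sV_i-\ln E_i),\qquad a_k(s)=-\mathbb E[V_A]. \tag{4}$$
By Lemma A.3, $a_k$ is positive and continuous on $(0,\infty)$.

Algorithm 1 shows items near the current decision boundary and moves the estimate away from those selected. It ignores their labels. Averaging examples chosen orthogonal to the current estimate goes back to Kinzel and Ruján [9].

**Algorithm 1: Learning from the lowest item**

*Input:* $\mathcal X,k,\beta,M,\epsilon$ and a step $\eta>0$. Set $\boldsymbol\mu\leftarrow\mathbf 0$ and $v\leftarrow M^2/3$. While $v\ge\epsilon$, run the following phase.

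1. Set $\bar{\boldsymbol\mu}=\boldsymbol\mu/\|\boldsymbol\mu\|$, or $\mathbf 0$ if $\boldsymbol\mu=\mathbf 0$. Set $\mathbf P=\mathbf I-\bar{\boldsymbol\mu}\bar{\boldsymbol\mu}^T$.
2. Set $a=a_k(\beta\sqrt v)$ and $r=\lceil\eta d(1-1/k)/a^2\rceil$.
3. Scan items not scanned before until $rk$ of them satisfy $|\mathbf x^T\bar{\boldsymbol\mu}|\le d^{-3/4}$. Split these, in order, into $r$ sets of size $k$.
4. Ask $q_{\rm low}$ on each set. For set $t$, let $\mathbf y_t=\sqrt d\,\mathbf P(\text{mean of the set}-\text{selected item})$.
5. Update $\boldsymbol\mu\leftarrow\boldsymbol\mu+\dfrac{\eta\sqrt{dv}}{(1+\eta)a}\cdot\dfrac1r\sum_t\mathbf y_t$, and then $v\leftarrow v/(1+\eta)$.

## III. Results

### A. Theoretical Sample Complexity Bounds

A *learner* chooses its queries adaptively, possibly at random, and stops at an almost surely finite time $T$. Let $\mathcal F_T$ be its history, including the pool and its random seed, and let $\boldsymbol\Sigma_T$ be the posterior covariance. The learner *succeeds* if $|\boldsymbol\Sigma_T|^{1/d}<\epsilon$. The stopping time $T_\epsilon$ of [1] is the first time this inequality holds.

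**Assumption III.1.** The prior of $\boldsymbol\theta$ is uniform on $[-M,M]^d$, and $0<\epsilon<M^2/3$.

This is the prior of [1]. Our lower bound holds on every finite pool. It involves $\rho$, the largest eigenvalue of a Gram matrix of at most $n$ distinct pool items. For tightness we use a random pool, without a constant feature.

**Assumption III.2.** The pool consists of $d^2$ independent $\mathcal N(\mathbf 0,\mathbf I/d)$ vectors, independent of $\boldsymbol\theta$.

For $\tau\ge1$, write $c_\tau=\tau^2/(\tau-\ln(1+\tau))$. Note that $c_\tau/\tau\to1$ as $\tau\to\infty$.

**Theorem III.3.** *Let Assumptions II.1 and III.1 hold.*

*(a) On any finite pool, suppose that a learner uses $(n,N)$-queries and succeeds with probability $p$. Put $\kappa=\big(p-2(\epsilon/M^2)^{1/3}\big)_+$. For every $\tau\ge1$,*
$$\mathbb E[T]\ \ge\ \frac{d}{\ln N+ne^{-\tau}}\left[\frac p2\ln\frac{2M^2}{\pi e\epsilon}+\frac{\kappa^2}{\rho\beta^2\epsilon\,c_\tau}\right]. \tag{5}$$

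*(b) Let Assumption III.2 also hold, and fix $k\ge2$, $\beta,M,\epsilon$ and $\delta>0$. For small enough $\eta$, as $d\to\infty$, Algorithm 1 succeeds with probability tending to one and asks at most $(1+\delta)\,d\,C_k(\epsilon)$ questions, where*
$$C_k(\epsilon)=\frac{k-1}k\int_\epsilon^{M^2/3}\frac{\mathrm dv}{v\,a_k(\beta\sqrt v)^2}.$$

*(c) For every $\delta>0$ there is a $C$ with the following property. Fix $k\ge C$, $M^2/\epsilon\ge C$, any $\beta>0$ and any integer $m\ge1$, and put*
$$T^*=\frac dm\left[\frac{\ln(M^2/\epsilon)}{2\ln k}+\frac1{\beta^2\epsilon\ln^2k}\right].$$
*Let $d\to\infty$ under Assumption III.2, and consider learners that use $(mk,(2k)^m)$-queries and succeed with probability tending to one. Each has $\mathbb E[T]\ge(1-\delta)T^*$ for large $d$. Algorithm 1, with small $\eta$ and $m$ of its questions merged into each query, is such a learner and has $T\le(1+\delta)T^*$ for large $d$.*

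*Proof.* **(a)** We may assume $\mathbb E[T]<\infty$. Let $f_t$ be the surprisal of the $t$-th answer given $\boldsymbol\theta$, and define
$$\mathsf H=\mathbb E\sum_{t\le T}f_t,\qquad \mathsf J=\mathbb E\sum_{t\le T}\|\nabla_{\boldsymbol\theta}f_t\|^2. \tag{6}$$
Given the seed, the sequence of answers has entropy at most $\mathbb E[T]\ln N$. Given also $\boldsymbol\theta$, its entropy is $\mathsf H$. The difference of these entropies is $I(\boldsymbol\theta;\mathcal F_T)$, so Lemma A.2(i) gives
$$\mathsf H\le\mathbb E[T]\ln N-\frac{pd}2\ln\frac{2M^2}{\pi e\epsilon}. \tag{7}$$

By (1), $\|\nabla_{\boldsymbol\theta}f_t\|^2\le\rho\beta^2\|\boldsymbol\xi_t\|^2$. The event $\{t\le T\}$ is determined before the $t$-th answer, so we may apply Lemma A.1(ii) to each query conditionally on $\boldsymbol\theta$ and the past. Together with Lemma A.2(ii), this gives
$$\frac{d\kappa^2}\epsilon\le\mathsf J\le\rho\beta^2c_\tau\left(\mathsf H+ne^{-\tau}\,\mathbb E[T]\right). \tag{8}$$
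Substituting (7) into (8) proves (5).

**(b)** The number of phases does not depend on $d$. Each phase keeps $O(d)$ items, and each scanned item is kept with probability $\Omega(d^{-1/4})$. With probability tending to one, only $O(d^{5/4})$ items are scanned. We may therefore analyze the algorithm on an infinite supply of items.

All limits and $o(\cdot)$ terms below are in probability. We prove by induction that, initially and after every phase,
$$\|\boldsymbol\theta-\boldsymbol\mu\|^2=dv+o(d),\qquad \boldsymbol\mu^T(\boldsymbol\theta-\boldsymbol\mu)=o(d). \tag{9}$$
Initially this is the law of large numbers.

Assume (9) at the start of a phase, and put $\mathbf b=\mathbf P\boldsymbol\theta$. In the first phase $\mathbf b=\boldsymbol\theta$. In later phases (9) gives $\|\boldsymbol\mu\|^2=d(M^2/3-v)+o(d)$, and hence $\bar{\boldsymbol\mu}^T(\boldsymbol\theta-\boldsymbol\mu)=o(\sqrt d)$. In both cases,
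$$\boldsymbol\theta-\boldsymbol\mu=\mathbf b+o(\sqrt d),\qquad\|\mathbf b\|^2=dv+o(d).$$

Condition on $\boldsymbol\theta$ and on the items and answers of earlier phases. The kept items are then i.i.d. For each of them, $\sqrt d\,\mathbf P\mathbf x$ is standard normal on the range of $\mathbf P$ and independent of $\mathbf x^T\bar{\boldsymbol\mu}$. With $V=\sqrt d\,\mathbf x^T\mathbf b/\|\mathbf b\|\sim\mathcal N(0,1)$,
$$\beta\,\mathbf x^T\boldsymbol\theta=\frac{\beta\|\mathbf b\|}{\sqrt d}V+\beta(\mathbf x^T\bar{\boldsymbol\mu})(\bar{\boldsymbol\mu}^T\boldsymbol\theta).$$
The last term is at most $\beta Md^{-1/4}$ in absolute value. The selected item therefore agrees with (4), at $s=\beta\sqrt v$, with probability tending to one.

The component of $\mathbf y_t$ along $\mathbf b$ is bounded by $2\max_i|V_i|$. It thus has bounded variance, and its mean tends to $a$. The answer is independent of the components of the items orthogonal to $\mathbf b$ and $\bar{\boldsymbol\mu}$. On that subspace, $\mathbf y_t$ is centered normal with covariance $(1-1/k)\mathbf I$. Our choice of $r$ gives
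$$\frac1r\sum_t\mathbf y_t=(a+o(1))\frac{\mathbf b}{\|\mathbf b\|}+\mathbf w,\qquad \mathbf w\perp\mathbf b,\bar{\boldsymbol\mu},\qquad\|\mathbf w\|^2\to\frac{a^2}\eta .$$

The increment of $\boldsymbol\mu$ is therefore $\frac\eta{1+\eta}\mathbf b+\mathbf w'+o(\sqrt d)$. Here $\mathbf w'$ is a multiple of $\mathbf w$ with $\|\mathbf w'\|^2=\frac{\eta\,dv}{(1+\eta)^2}+o(d)$. The new error is
$$\frac{\mathbf b}{1+\eta}-\mathbf w'+o(\sqrt d),$$
and its squared norm is $dv/(1+\eta)+o(d)$. Its inner product with the old $\boldsymbol\mu$ is $o(d)$. Its inner product with the increment is $\frac{\eta\|\mathbf b\|^2}{(1+\eta)^2}-\|\mathbf w'\|^2+o(d)=o(d)$. This proves (9).

At termination $v<\epsilon$. Let $\boldsymbol\mu'$ be the projection of $\boldsymbol\mu$ onto the cube. The variable $\|\boldsymbol\theta-\boldsymbol\mu'\|^2/d$ is at most $4M^2$, and by (9) it is at most $v+o(1)$. Its expected excess over $v$ thus tends to zero. By Markov's inequality, with probability tending to one,
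$$|\boldsymbol\Sigma_T|^{1/d}\le\frac{\operatorname{tr}\boldsymbol\Sigma_T}d\le\frac1d\,\mathbb E\big[\|\boldsymbol\theta-\boldsymbol\mu'\|^2\mid\mathcal F_T\big]<\epsilon. \tag{10}$$

The number of questions is $d\,\frac{k-1}k\sum_v\eta/a_k(\beta\sqrt v)^2+O(1)$, where the sum runs over phases. The values of $\ln v$ are spaced by $\ln(1+\eta)$. As $\eta\to0$, the coefficient of $d$ therefore tends to $C_k(\epsilon)$.

**(c)** With probability tending to one, every entry of the Gram matrix of the pool is within $O(\sqrt{\ln d/d})$ of the corresponding entry of the identity. Since $mk$ is fixed, $\rho\to1$ in probability. The success probability conditional on the pool also tends to one in probability.

Apply (5) conditionally on the pool, with $\tau=\ln k$. Its denominator becomes $m\ln(2ek)$, so
$$\liminf_{d\to\infty}\frac{\mathbb E[T]}d\ge\frac1{m\ln(2ek)}\left[\frac12\ln\frac{2M^2}{\pi e\epsilon}+\frac{\big(1-2(\epsilon/M^2)^{1/3}\big)^2}{\beta^2\epsilon\,c_{\ln k}}\right].$$
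Divide each of the two terms by the corresponding term of $T^*/d$. Both ratios tend to one as $k,\,M^2/\epsilon\to\infty$, and neither depends on $\beta$ or $m$. This proves the lower bound.

For the upper bound, Lemma A.3 provides $\ell_k\sim\ln k$ with $a_k(s)^2\ge2\Psi(s,\ell_k)$. By (2),
$$\frac1{a_k(s)^2}\le\left(\frac1{s\ell_k}+\frac1{\sqrt{2\ell_k}}\right)^2 .$$
Put $\Lambda=\ln(M^2/\epsilon)$, $X=1/(\beta^2\epsilon\ell_k^2)$ and $Y=\Lambda/(2\ell_k)$. Expanding the square and integrating gives
$$C_k(\epsilon)\le X+Y+4\sqrt{XY/\Lambda}\le\big(1+2/\sqrt\Lambda\big)(X+Y).$$
The sets of one phase are disjoint and are chosen before any of them is answered. They can therefore be asked $m$ at a time, and part (b) completes the proof. ∎

Taking $p=1$ and $\tau\to\infty$ in (5) recovers the lower bound of [1]. For finite $\tau$, the two costs add because they draw on the same answer entropy. Inequality (7) sets aside the entropy needed to describe $\boldsymbol\theta$. Inequality (8) shows that, up to a small tail term, only the remainder can produce Fisher information.

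When the second term of $T^*$ dominates, the benefit of large sets is $\ln^2k$. The question $q_{\rm high}$ has no such benefit. By Lemmas A.1(iii) and A.2(ii), a learner that uses only $q_{\rm high}$ needs
$$\mathbb E[T]\ge\frac{d\kappa^2}{\beta^2\epsilon\,\max_{\mathbf x\in\mathcal X}\|\mathbf x\|^2} \tag{11}$$
at every set size.

Lemma A.2 also applies to the response model of [1]. There the choice and the label contribute at most $\beta^2\max\|\mathbf x\|^2$ and $\frac{w^2}4\max\|\mathbf x\|^2$ per query to $\mathsf J$, where $w$ is the label slope. Both selection questions of that model therefore obey (11) with $\beta^2+w^2/4$ in place of $\beta^2$. In particular, the logarithmic upper bound of [1] cannot hold on a finite pool with a fixed information floor $L$ as $\epsilon\to0$. Kujala [10] showed in general that information gains vanish in smooth models with compact parameter sets.

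### B. Information Gain per Query

The tractable algorithms of [1] evaluate queries under a Gaussian belief. For such beliefs we can replace $\ln N$ by a bound that is asymptotically sharp at every noise level.

**Theorem III.4.** *Let Assumption II.1 hold. Let $\boldsymbol\theta$ be Gaussian, and suppose that the noiseless scores $\mathbf u$ of the items shown have covariance at most $s^2\mathbf I$.*

*(a) Every query with $N\ge2$ answers, on any number of items, satisfies*
$$I(\boldsymbol\theta;o)\le\left(1+C_0(\ln N)^{-1/3}\right)\Psi(s,\ln N),$$
*where $C_0$ is an absolute constant.*

*(b) If $k\ge8$ and $u_1,\dots,u_k$ are i.i.d. with variance $s^2$, then $q_{\rm low}$ satisfies $I(\boldsymbol\theta;o)\ge\Psi(s,\ln k-2)$, even without its label.*

*(c) For every set size, $q_{\rm high}$ satisfies $I(\boldsymbol\theta;o)\le s^2/2$.*

*Proof.* We have $I(\boldsymbol\theta;o)=I(\mathbf u;o)$. Let $P$ be the law of $\mathbf u$. The Gaussian logarithmic Sobolev inequality [11] states that, if $\mathrm dQ/\mathrm dP=e^\psi$ with $\psi$ continuously differentiable, then
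$$\operatorname{KL}(Q\|P)\le\frac{s^2}2\,\mathbb E_Q\|\nabla\psi\|^2. \tag{12}$$
Applying (12) to each posterior and averaging gives $I(\mathbf u;o)\le\frac{s^2}2\mathbb E\|\boldsymbol\xi\|^2$. Part (c) now follows from Lemma A.1(iii). Part (b) is contained in Lemma A.3, since a common mean does not affect the selection.

For (a), we tilt the posterior slightly so that the surprisal is concentrated. Fix an answer $o$, with surprisal $f(\mathbf u)\ge0$. For $\lambda\ge1$ define
$$\mathrm dQ_\lambda\propto e^{-\lambda f}\mathrm dP,\qquad D_\lambda=\operatorname{KL}(Q_\lambda\|P),\qquad h_\lambda=\mathbb E_{Q_\lambda}f.$$
Then $Q_1$ is the posterior and $D_1+h_1=\ell_o:=-\ln\mathbb P[o]$. Differentiating in $\lambda$ gives
$$h_\lambda'=-\operatorname{Var}_{Q_\lambda}f,\qquad D_\lambda'=\lambda\operatorname{Var}_{Q_\lambda}f.$$

Let $0<\eta\le1/2$. The integral of the variance over $[1,1+\eta]$ is at most $h_1$. Some $\lambda$ in this interval therefore has $\operatorname{Var}_{Q_\lambda}f\le h_1/\eta$. It also has $D_\lambda\ge D_1$ and $h_\lambda\le h_1$. By (12) and Lemma A.1(i),
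$$\begin{aligned}\sqrt{2D_1}&\le s\lambda\,\big\|f+\sqrt{2f}\big\|_{L^2(Q_\lambda)}\\&\le s(1+\eta)\left(h_1+\sqrt{h_1/\eta}+\sqrt{2h_1}\right)\\&\le s(1+\eta)^2\left(h_1+\eta^{-2}\right).\end{aligned}$$
The last step uses $\sqrt{2h_1}\le\sqrt{h_1/\eta}$ and $2\sqrt{h_1/\eta}\le\eta h_1+\eta^{-2}$.

Since $h_1=\ell_o-D_1$, the equation defining $\Psi$ yields
$$D_1\le\Psi\big((1+\eta)^2s,\ \ell_o+\eta^{-2}\big).$$
Now let $o$ be random and put $W=(\ell_o-\ln N)_+$. There are at most $N$ answers, so $\mathbb P[W>t]\le e^{-t}$ and $\mathbb E[W^2]\le2$. Averaging $D_1$ over $o$ and using (3) gives
$$I(\mathbf u;o)\le(1+\eta)^4\left(1+\frac{\eta^{-2}+\sqrt2}{\ln N}\right)^2\Psi(s,\ln N).$$
The choice $\eta=\min\{1/2,(\ln N)^{-1/3}\}$ proves (a). ∎

By (3), the bounds in (a) and (b) agree up to a factor $1+o(1)$ for $N=k$ or $N=2k$, uniformly in $s$. If $s^2\ln k\to0$, their common value is asymptotic to $\frac12s^2\ln^2k$. If $s^2\ln k\to\infty$, it is asymptotic to $\ln k$. Thus, for any fixed $s>0$ and growing $k$, the lowest item carries almost all the information that its answer alphabet can hold. The information in the highest item stays bounded.

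### C. Time Savings in Cost Aware Query Selection

The response times reported in [1] are $4.37$ seconds for a label, $4.01+0.63k$ for either selection question, and $4.41k-0.32$ for a ranking, where $k\ge2$. The selection times were measured on $q_{\rm high}$, with sets of up to eight items. We take these formulas as the costs.

**Corollary III.5.** *Let Assumptions II.1, III.1 and III.2 hold, with $\beta$ and $M$ fixed. Let $d\to\infty$, requiring success with probability tending to one, and then let $\epsilon\to0$. Any learner that mixes labels, $q_{\rm high}$ and $q_{\rm rank}$, at any set sizes, has expected annotation time at least $(4.25-o(1))\,d/(\beta^2\epsilon)$. Algorithm 1, with $k=8$ and small $\eta$, takes at most $2.69\,d/(\beta^2\epsilon)$.*

*Proof.* Let $B=\beta^2\max_{\mathcal X}\|\mathbf x\|^2$, which tends to $\beta^2$ in probability. By (1) and Lemma A.1(iii), a label or a $q_{\rm high}$ query contributes at most $B$ to $\mathsf J$. A ranking of $k$ items contributes at most $kB$. The contribution per second is at most
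$$B\max\left\{\frac1{4.37},\ \frac1{5.27},\ \sup_{k\ge2}\frac k{4.41k-0.32}\right\}=\frac B{4.25}.$$
Lemma A.2(ii), applied conditionally on the pool, gives the lower bound.

By Lemma A.3, $a_k(s)/s\to H_k-1$ as $s\to0$. Hence
$$\beta^2\epsilon\,C_k(\epsilon)\to\frac{k-1}{k(H_k-1)^2}\qquad\text{as }\epsilon\to0.$$
For $k=8$ this limit is below $0.2966$, and each question takes $9.05$ seconds. Theorem III.3(b) gives the upper bound. ∎

## IV. Conclusion and Future Work

For a Gumbel-Max annotator, asking for the lowest item is asymptotically optimal among all questions with as many answers. This holds for a single query under a Gaussian belief with i.i.d. scores. It also holds for the whole learning process on Gaussian pools, among questions that show as many items, in the limits of Theorem III.3(c). For a Gumbel-Min annotator, negating the scores exchanges the roles of the two selection questions.

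Our upper bounds on the number of queries hold with high probability, and we have not bounded $\mathbb E[T_\epsilon]$ from above. The optimal constant remains open for small sets, for moderate $M^2/\epsilon$, and for strongly correlated embeddings. The gain at large $k$ also depends on the lower tail of the noise, and [1] reports an imperfect fit in the extreme tails. Asking the same people both selection questions would test how much of the gain is available in practice.

## Appendix: Auxiliary Lemmas and Proofs

The first lemma follows the approach of [4], [12], keeping the exact large-deviation rate of the exponential law.

**Lemma A.1.** *Under Assumption II.1, consider a query on at most $n$ items.*

*(i) For every answer and every $\mathbf u$, $\|\boldsymbol\xi\|\le f+\sqrt{2f}$.*

*(ii) For every $\tau\ge1$, $\mathbb E[\|\boldsymbol\xi\|^2\mid\mathbf u]\le c_\tau\big(\mathbb E[f\mid\mathbf u]+ne^{-\tau}\big)$.*

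*(iii) We have $\mathbb E[\boldsymbol\xi\boldsymbol\xi^T\mid\mathbf u]\preceq\mathbf I$. For $q_{\rm high}$, we have $\mathbb E[\boldsymbol\xi\boldsymbol\xi^T\mid\mathbf u]\preceq\operatorname{diag}(\mathbf p)$, where $p_i=e^{u_i}/\sum_je^{u_j}$.*

*Proof.* For $t>-1$, let
$$\omega(t)=t-\ln(1+t)=t^2\int_0^1\frac{y\,\mathrm dy}{1+yt}.$$
The integral shows that $\omega(t)/t^2$ is decreasing.

Given $\mathbf u$, conditioning on $o$ multiplies the density of $(E_i)_i$ by at most $e^f$. For $\lambda_i<1$, Jensen's inequality therefore gives
$$\exp\Big(\sum_i\lambda_i(1+\xi_i)\Big)\le\mathbb E\big[e^{\sum_i\lambda_iE_i}\mid o,\mathbf u\big]\le e^f\prod_i(1-\lambda_i)^{-1}.$$
Taking $\lambda_i=\xi_i/(1+\xi_i)$ yields
$$\sum_i\omega(\xi_i)\le f. \tag{13}$$

(i) Since $\xi_i\le\|\boldsymbol\xi\|$, monotonicity of $\omega(t)/t^2$ and (13) give $\omega(\|\boldsymbol\xi\|)\le f$. Also $\omega(f+\sqrt{2f})\ge f$, because $e^{\sqrt{2f}}\ge1+\sqrt{2f}+f$. The claim follows since $\omega$ is strictly increasing on $[0,\infty)$.

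(ii) For all $t>-1$,
$$t^2\le c_\tau\,\omega(t)+(t^2-\tau^2)_+.$$
For $t\le\tau$ this follows from monotonicity of $\omega(t)/t^2$. For $t>\tau$ it follows from $c_\tau\omega(t)\ge\tau^2$. The last summand is convex in $t$, so
$$\mathbb E\big[(\xi_i^2-\tau^2)_+\mid\mathbf u\big]\le\mathbb E\big((E_i-1)^2-\tau^2\big)_+=2(\tau+1)e^{-\tau-1}\le c_\tau e^{-\tau}.$$
Here $c_\tau\ge\tau+1$ because $(1+\tau)\ln(1+\tau)\ge\tau$. Sum over $i$ and use (13).

(iii) Revealing more than $o$ can only increase the second-moment matrix of the conditional mean. Revealing all the $E_i$ gives the first bound.

For $q_{\rm high}$, reveal the winning index $J$ and its score. The variables $e^{-Z_i}$ are independent exponentials with rates $e^{u_i}$. Hence $J$ has law $\mathbf p$, and $E'=e^{-Z_J}\sum_ie^{u_i}$ is a standard exponential independent of $J$. By memorylessness,
$$\mathbb E[E_i-1\mid J,E',\mathbf u]=p_iE'-\mathbf 1\{J=i\}.$$
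This vector has second-moment matrix $2\mathbf p\mathbf p^T-2\mathbf p\mathbf p^T+\operatorname{diag}(\mathbf p)$. ∎

Part (i) of the next lemma is the entropy argument of [1]. Part (ii) adapts the van Trees argument [13] to a uniform prior and a determinant criterion.

**Lemma A.2.** *Let Assumption III.1 hold. Suppose that each query has finitely many answers, with positive and continuously differentiable likelihoods. If a learner succeeds with probability $p$, then, with $\mathsf J$ as in (6),*
$$\text{(i)}\ \ I(\boldsymbol\theta;\mathcal F_T)\ge\frac{pd}2\ln\frac{2M^2}{\pi e\epsilon},\qquad\text{(ii)}\ \ \mathsf J\ge\frac d\epsilon\big(p-2(\epsilon/M^2)^{1/3}\big)_+^2.$$

*Proof.* (i) The posterior entropy never exceeds the prior entropy $d\ln(2M)$. On success it is at most $\frac d2\ln(2\pi e\epsilon)$, by the Gaussian maximum-entropy bound. Take expectations.

(ii) We may assume $\mathsf J<\infty$. For a fixed seed there are countably many terminal histories. Their likelihoods $\mathcal L(\boldsymbol\theta)$ sum to at most one at every $\boldsymbol\theta$. Given $\boldsymbol\theta$, the vectors $\nabla_{\boldsymbol\theta}f_t$ are martingale differences. Orthogonality and Fatou's lemma give $\mathbb E\|\nabla\ln\mathcal L\|^2\le\mathsf J$.

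For each terminal history, let $\widetilde{\boldsymbol\theta}$ be the posterior mean and put $\mathbf z=\boldsymbol\Sigma_T^{-1/2}(\boldsymbol\theta-\widetilde{\boldsymbol\theta})$. Let $R\ge1$, and obtain $\mathbf g(\boldsymbol\theta)$ by clipping each $z_j$ to $[-R,R]$. Then $\mathbb E\|\mathbf g\|^2\le d$, and almost everywhere
$$\operatorname{div}\mathbf g=\sum_j(\boldsymbol\Sigma_T^{-1/2})_{jj}\,\mathbf 1\{|z_j|<R\}\ge0.$$
Each $z_j$ has posterior mean zero and variance one. Chebyshev's inequality and the arithmetic-geometric mean inequality give
$$\mathbb E[\operatorname{div}\mathbf g]\ge(1-R^{-2})\,\mathbb E\operatorname{tr}\boldsymbol\Sigma_T^{-1/2}\ge(1-R^{-2})\frac{pd}{\sqrt\epsilon}.$$

Now integrate $\mathcal L\operatorname{div}\mathbf g$ by parts against the prior, sum over histories, and average over seeds. The cube has surface-to-volume ratio $d/M$, so the boundary terms total at most $Rd/M$. Thus
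$$\mathbb E[\operatorname{div}\mathbf g]\le-\mathbb E[\mathbf g^T\nabla\ln\mathcal L]+\frac{Rd}M\le\sqrt{d\,\mathsf J}+\frac{Rd}M.$$
It follows that $\sqrt{\epsilon\mathsf J/d}\ge p-R^{-2}-R\sqrt\epsilon/M$. Choose $R=(M^2/\epsilon)^{1/6}$. ∎

**Lemma A.3.** *In (4), let $k\ge2$. The function $a_k$ is positive and continuous on $(0,\infty)$, and $a_k(s)/s\to H_k-1$ as $s\to0$. Put $\ell_k=\ln k-4-\ln(1+\sqrt{2\ln(2k)})$. For every $s>0$,*
$$I(\mathbf V;A)\ge\Psi(s,\ln k-2)\ \text{ if }k\ge8,\qquad a_k(s)^2\ge2\Psi(s,\ell_k)\ \text{ if }\ell_k>0.$$

*Proof.* Let $Q$ be the law of $(V_1,E_1)$ given $A=1$, and put $\zeta=\mathbb E_Q[E_1]-1=\mathbb E[E_A]-1$. Gaussian integration by parts and (1) give
$$a_k(s)=-k\,\mathbb E\big[V_1\,\mathbb P[A=1\mid\mathbf V]\big]=s\zeta. \tag{14}$$

Let $S$ be the survival function of $sV_1-\ln E_1$. Relative to the unconditioned law, $Q$ has density
$$k\,S(sV_1-\ln E_1)^{k-1}. \tag{15}$$
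This ratio decreases in $V_1$ and strictly increases in $E_1$, so $\zeta>0$. Ties have probability zero. Dominated convergence thus gives continuity of $a_k$, and also $\zeta\to\mathbb E\max_iE_i-1=H_k-1$ as $s\to0$.

Under $Q$, the variable $S(sV_1-\ln E_1)$ is the maximum of $k$ independent uniforms, and its logarithm has mean $-1/k$. By (15), the divergence of $Q$ from the unconditioned law is $\ln k-(k-1)/k$. Let $D$ be the divergence of the $V_1$-marginal of $Q$ from $\mathcal N(0,1)$.

Let $g$ be the density of $E_1$ given $V_1$ under $Q$. Since $g(y)e^y$ is increasing, $g(y)\le\int_y^\infty g\le1$. The conditional divergence is therefore $\mathbb E_Q[\ln g(E_1)+E_1]\le\zeta+1$. The chain rule gives
$$D+\zeta\ge\ln k-2. \tag{16}$$

The equation defining $\Psi$ implies that, for $\ell>0$,
$$x\ge s^2\zeta^2/2\quad\text{and}\quad x+\zeta\ge\ell\qquad\Longrightarrow\qquad x\ge\Psi(s,\ell). \tag{17}$$
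A law with mean $-a_k(s)$ has divergence at least $a_k(s)^2/2$ from $\mathcal N(0,1)$. So $D\ge s^2\zeta^2/2$ by (14). Symmetry and data processing give $I(\mathbf V;A)\ge D$. The first inequality of the lemma follows from (16) and (17).

For the second, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $g_1$ be the density of $V_1$ under $Q$. Since $g_1/\phi$ is decreasing,
$$g_1(y)\le\phi(y)/\Phi(y)\le1+|y|.$$

Gaussian and Gumbel densities are log-concave, and $\{A=1\}$ is a convex set in the variables $(V_i,-\ln E_i)_i$. Marginals of log-concave functions are log-concave [14], so $g_1/\phi$ is log-concave. A density that is a log-concave multiple of $\phi$ has variance at most one [15]. Hence $\mathbb E_Q[V_1^2]\le a_k(s)^2+1$.

Finally, $\mathbb E_Q|V_1|\le\mathbb E\max_i|V_i|\le\sqrt{2\ln(2k)}$. These bounds and Jensen's inequality give
$$\begin{aligned}D&=\mathbb E_Q\ln g_1(V_1)+\tfrac12\mathbb E_Q[V_1^2]+\tfrac12\ln(2\pi)\\&\le\ln\big(1+\sqrt{2\ln(2k)}\big)+\tfrac12a_k(s)^2+2.\end{aligned}$$
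By (16), $a_k(s)^2/2+\zeta\ge\ell_k$. Apply (17) with $x=a_k(s)^2/2=s^2\zeta^2/2$. ∎
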